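# Stretched-exponential lower bounds for exactly learning random $k$-CNF formulas at the satisfiability threshold, for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many i.i.d. uniform solutions are needed to learn a random $k$-CNF formula on $n$ variables exactly. Feng, Yang, Yu and Zhang showed that $\widetilde O(n^{\exp(-\sqrt k)})$ suffice at clause densities up to $2^{k-o(k)}$. We show that, for every sufficiently large constant $k$, no polynomial bound extends into the critical window of the satisfiability threshold. (1) The formula that is $t$ clauses short of the last satisfiable one requires $\exp(\Omega_k(\sqrt{n/t}))$ samples, for $t$ between a large constant and a small multiple of $n$. (2) With a fixed number of clauses at the centre of the window, $\exp(\Omega_k(n^{1/4}))$ samples are required. Both bounds are information-theoretic. They follow from a strong form of condensation: with probability close to one for large $k$, a single cluster holds all but an $\exp(-\Omega_k(\sqrt{n/t}))$ fraction of the solutions.

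## 1 Introduction

A $k$-CNF formula $\Phi$ on a set $V$ of $n$ Boolean variables is a conjunction of clauses, each a disjunction of $k$ literals. A learner receives $T$ independent uniform solutions of $\Phi$. It learns $\Phi$ *exactly* if it outputs a formula with the same solution set.

Valiant's algorithm [Val84] outputs all $k$-clauses that no sample violates. With $O_k(n^k/\varepsilon)$ samples, it learns the solution distribution of any satisfiable $k$-CNF formula to total variation error $\varepsilon$. Exact learning can be much harder. Feng, Yang, Yu and Zhang [FYYZ25] constructed formulas that need $\exp(\Omega_k(n))$ samples, using clauses that share $k-1$ variables. They also showed that random formulas are easy over a wide range of densities.

**Theorem 1.1** ([FYYZ25]). *Let $k\ge 10^5$ and $\alpha\le 2^{k-\widetilde O(k^{4/5})}$ be constants. For all but an $o(1/n)$ fraction of random $k$-CNF formulas with $\lfloor\alpha n\rfloor$ clauses, Valiant's algorithm learns exactly with probability $1-\delta$ from $O_k(n^{\exp(-\sqrt k)}\log\frac n\delta)$ samples.*

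For large $k$, the satisfiability threshold is $\alpha_\star(k)=2^k\ln2-O(1)$ [DSS22]. The open problems in [FYYZ25] ask for higher densities and for fewer samples. Two clauses of a random formula typically share at most three variables, even at the threshold, so one might hope that a polynomial bound holds for as long as the formula has solutions. We show that it does not.

### 1.1 Our results: Learning random CNF formulas at the satisfiability threshold

We use the model of [FYYZ25]. A *random $j$-clause* consists of $j$ independent uniform literals. Let $c_1,c_2,\dots$ be independent random $k$-clauses, let $\Phi_m=c_1\wedge\dots\wedge c_m$, and let $S_m$ be its solution set. For $m\le0$ the formula has no clauses. Define
$$\tau=\max\{m:S_m\neq\emptyset\},\qquad m_\star=\max\{m:\Pr[S_m\ne\emptyset]\ge1/2\}.$$
Thus $\Phi_\tau$ is the last satisfiable formula, and $m_\star=(\alpha_\star+o(1))n$ is the centre of the critical window. Our lower bounds hold even if only one clause is unknown.

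**Problem 1.2** (Exact learning with one hidden clause).

- **Input:** $n,k,m$, the clauses $c_2,\dots,c_m$, and $T$ independent uniform elements of $S_m$.
- **Output:** a set of assignments. The learner *succeeds* if $S_m\neq\emptyset$ and the output is $S_m$.

Probabilities are over the formula, the samples and the learner's coins. The running time is unrestricted.

**Theorem 1.3.** *For every $\eta>0$ and every constant $k\ge k_0(\eta)$, there are $\gamma,C>0$ such that the following holds for large $n$. If $C\le t\le\gamma n$, then every learner using at most $\exp(\gamma\sqrt{n/t})$ samples succeeds on $\Phi_{\tau-t}$ with probability at most $\eta$.*

For constant $t$ the bound is $\exp(\Omega_k(\sqrt n))$. A guarantee that excludes only an $o(1/n)$ fraction of formulas for every $m$ would cover $\Phi_{\tau-t}$ by a union bound. Hence no such guarantee is possible with $\exp(o(\sqrt n))$ samples.

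The next theorem fixes the number of clauses in advance.

**Theorem 1.4.** *For every $\eta>0$ and every constant $k\ge k_0(\eta)$, there are $\gamma,C>0$ such that the following holds for large $n$. If $C\sqrt n\le t\le\gamma n$ and $m\ge m_\star-t$, then every learner using at most $\exp(\gamma\sqrt{n/t})$ samples succeeds on $\Phi_m$ with probability at most $\eta$.*

At $m=m_\star$, the formula is satisfiable with probability at least $1/2$ and requires $\exp(\Omega_k(n^{1/4}))$ samples. At $m=m_\star-t$ with $\sqrt n\ll t\ll n/\log^2n$, it is satisfiable with probability $1-o(1)$ and still requires superpolynomially many. So exact and approximate learning are separated on typical random formulas.

### 1.2 Our results: Condensation onto a single cluster

**Definition 1.5** (Clusters and rigidity). Join two points of $S\subseteq\{0,1\}^V$ if their Hamming distance is at most $n/20$. The connected components are the *clusters* of $S$. A variable is *frozen* in a set if it is constant there. We call $S$ *rigid* if each cluster has at most $n/(2k)$ unfrozen variables.

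**Theorem 1.6.** *For every $\eta>0$ and every constant $k\ge k_0(\eta)$, there is $\gamma>0$ such that the following holds for large $n$. Let $0\le t\le\gamma n$, and let $m$ be either $\tau-t$ or a fixed integer. With probability at least $1-\eta$, if $\tau-t\le m\le\tau$, then*

1. *$S_m$ is rigid and has fewer than $2^{2t+1}$ clusters;*
2. *one cluster contains at least a $1-\exp(-\gamma\sqrt{n/(t+1)})$ fraction of $S_m$.*

For example, at density $\alpha_\star-\delta$ with $\delta>0$ small, one cluster holds all but an $\exp(-\Omega_{k,\eta}(\delta^{-1/2}))$ fraction of the solutions with probability at least $1-\eta-o(1)$.

### 1.3 Related works and open problems

**Related works.** The lower bounds in [FYYZ25] concern constructed formulas. We know of no earlier superpolynomial sample lower bound for random ones.

Clustering and freezing were established in [MMZ05, AR06, ACO08]. Krzakala et al. [KMR+07] predicted that a few clusters carry most solutions near the threshold. Nam, Sly and Sohn [NSS21] proved this for random regular NAE-SAT.

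The work closest to Theorem 1.6 is that of He, Li and Yang [HLY26]. They locate the condensation threshold of random $k$-SAT for large $k$. At fixed densities a constant above it, they show that boundedly many clusters carry a $1-\eta$ fraction of the solutions. Theorem 1.6 covers only the top of this phase. There it gives a single cluster and a remainder as small as $\exp(-\Omega_k(\sqrt n))$, and the learning bounds depend on this rate.

We use two tools from recent work on the width of the critical window. One is the comparison of short and long clauses, due to Carenini [Car26] and OpenAI [Ope26a]. The other is the root-test argument of [Ope26a, Ope26b]. We also use clauses containing a variable of degree one, with which Wilson [Wil02] bounded the width from below. We prove the versions that we need.

**Open problems.**

- **A matching upper bound.** The heuristic in Section 2 suggests that $\sqrt{n/t}$ is the right exponent, up to logarithmic factors, for $t\le n^{1-\Omega(1)}$. We prove only the lower bound.
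- **Small clause size.** Do the theorems hold for every $k\ge3$, with $\eta$ arbitrarily small?

## 2 Technical overview

Suppose that there are $N$ clusters and that their log-sizes behave like independent Gaussians of variance $\Theta(n)$. The largest then exceeds the second by about $\sqrt{n/\log N}$. With $t$ clauses left, one expects $\log N=\Theta(t)$, which gives a gap of $\sqrt{n/t}$. Our proof recovers this gap without assuming independence.

### 2.1 Counting clusters

Separation alone does not bound $N$. Exponentially many distant clusters could share $\varepsilon n$ frozen variables, and a bounded number of clauses would then destroy them all. We must rule out such collapses.

To do so, we mark each cluster with probability about $1/K$. If the number of clusters jumps from at least $2K$ to below $K$, then with constant probability the last two marked clusters die together. For each clause, that event has probability at most $0.475^k$, because two distant clusters cannot agree on all variables. A root-test estimate shows that there are effectively only $O(k2^k)$ chances for it. Such jumps are therefore rare, and $N$ clusters take $\Omega(\log N)$ steps to disappear.

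### 2.2 Separating the largest cluster

A linear number of clauses contain a variable that occurs nowhere else. Such a clause cannot destroy a cluster, but it halves the weight of every assignment that falsifies its other literals. These clauses act as a random field on a fixed family of clusters.

We sample a cluster according to its weight and plant $r$ such clauses in its favour. For $r\ll\sqrt{n/\log N}$, the planting is statistically invisible. Yet it multiplies the odds of the chosen cluster by $e^{\Omega_k(r)}$. We show that these two facts are compatible only if one cluster already carries nearly all the weight.

### 2.3 Lower bound of sample complexity

The upper bounds in [FYYZ25] rest on *resilience*: every feasible assignment to $k$ variables has non-negligible probability. Condensation destroys this property. A variable frozen in the largest cluster can take its other value only in the small clusters. The hidden clause is usually satisfied throughout the largest cluster, so the samples reveal almost nothing about it. It still changes the small clusters, which an exact learner must get right.

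## 3 Number of clusters near the threshold

Throughout, $k$ is a sufficiently large constant and $o(1)$ refers to $n\to\infty$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless subscripted. Put
$$m_0=\left\lceil\tfrac23\,2^kn\right\rceil,\qquad m_1=2^kn.$$
The only result on random formulas that our proofs import is $\tau/n\to\alpha_\star(k)$ in probability [DSS22]. Since $2/3<\ln2<0.7$, it gives
$$\Pr[\,m_0+n\le\tau<0.7\,m_1\,]=1-o(1).\tag{1}$$

This section proves three lemmas. The first is a first-moment estimate in the style of [MMZ05, AR06].

**Lemma 3.1.** *Fix $W\subseteq V$ with $|W|\le3$, possibly empty. Delete from $\Phi_{m_0}$ every clause that meets $W$. The resulting solution set $S^W\subseteq\{0,1\}^V$ is rigid with probability $1-e^{-\Omega(n)}$.*

If $S$ is rigid and $S'\subseteq S$, then the clusters of $S'$ are its nonempty intersections with the clusters of $S$. In particular, $S'$ is rigid. For $m\ge m_0$, let $N_m$ count the clusters of $S_{m_0}$ that meet $S_m$.

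**Lemma 3.2.** *For every $t\ge0$,*
$$\Pr[\,m_0+t\le\tau\le m_1\text{ and }N_{\tau-t}\ge2^{2t+1}\,]=O(k\,0.95^k).$$

The third lemma is known for clauses with distinct variables [Ope26a]. We include a short proof for the present model.

**Lemma 3.3.** *For every $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that $\Pr[|\tau-m_\star|>C\sqrt n]\le\varepsilon$ for large $n$.*

### 3.1 Marked clusters (Proof of Lemmas 3.2 and 3.3)

Identify a clause with the set of assignments satisfying it. A family of clauses *kills* $S$ if no point of $S$ satisfies all of them. For $S\ne\emptyset$, let $\beta(S)\le1/2$ be the fraction of literals that are false throughout $S$. A random $j$-clause kills $S$ with probability $\beta(S)^j$. Set $\beta(\emptyset)=0$.

Mark each cluster of $S_{m_0}$ independently with probability $p$. For $m\ge m_0$, let $\Omega_m$ be the part of $S_m$ that lies in marked clusters. Draw six further independent uniform literals. Let $\Delta$ count the indices $m\in[m_0,m_1]$ for which $\Omega_m\neq\emptyset$ and all six literals are false throughout $\Omega_m$. Thus
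$$\mathbb E\Delta=\sum_{m=m_0}^{m_1}\mathbb E\,\beta(\Omega_m)^6.$$

**Lemma 3.4.** *For large $n$, uniformly in $p\in(0,1]$, we have $\mathbb E\Delta=O(k2^k)$ and $\mathbb E\Delta^2=O_k(1)$.*

We first deduce Lemmas 3.2 and 3.3 from this estimate.

*Proof of Lemma 3.2.* Call an integer $K\ge1$ *skipped* if $N_m\ge2K$ and $N_{m+1}<K$ for some $m\in[m_0,m_1]$. Take $p=1/(2K)$. Let $\mathcal E$ be the event that, for some $m\in[m_0,m_1]$, the set $\Omega_m$ meets at least two clusters of $S_{m_0}$ and $\Omega_{m+1}=\emptyset$.

Condition on a sequence of clauses for which $K$ is skipped. At most $K-1$ clusters survive the skipping step, and none of them is marked with probability at least $1/2$. At least $K+1$ clusters die in that step. Two or more of these are marked with probability at least
$$\binom{K+1}2p^2(1-p)^{K-1}\ge\frac1{16}.$$
Hence $\Pr[K\text{ is skipped}]\le32\Pr[\mathcal E]$.

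If $\Omega_m$ meets two clusters, it has more than $n/20$ unfrozen variables, so $\beta(\Omega_m)\le0.475$. Since $c_{m+1}$ is independent of $\Omega_m$,
$$\Pr[\mathcal E]\le0.475^{k-6}\sum_{m=m_0}^{m_1}\mathbb E\,\beta(\Omega_m)^6=O(k\,0.95^k).$$

Now suppose that the event in the lemma occurs. The sequence $N_{\tau-t},\dots,N_{\tau+1}$ is nonincreasing, starts at or above $2^{2t+1}$, and ends at $0$. Its $t$ intermediate terms visit at most $t$ of the intervals $[2^i,2^{i+1})$ with $0\le i\le2t$. So more than half of the numbers $2^0,\dots,2^{2t}$ are skipped. Markov's inequality completes the proof. ∎

*Proof of Lemma 3.3.* Let $f$ count the indices $m\in(m_0,m_1]$ with $S_m\ne\emptyset$. Define $f_i$ in the same way with $c_i$ replaced by a tautology.

Suppose that $m$ is counted by $f_i$ but not by $f$. Then $m\ge i$, the first $m-1$ clauses other than $c_i$ are satisfiable, and every literal of $c_i$ is false on all their solutions. Thus $0\le f_i-f$, and $f_i-f$ is stochastically dominated by $\Delta$ with $p=1$. The Efron–Stein inequality gives
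$$\operatorname{Var}f\le\sum_{i\le m_1}\mathbb E(f_i-f)^2=O_k(n).$$
By (1), $\tau=m_0+f$ with probability $1-o(1)$. By Chebyshev's inequality, $\tau$ lies in a fixed interval of length $O_{k,\varepsilon}(\sqrt n)$ with probability at least $1-\varepsilon$. We may assume $\varepsilon<1/2$, and then this interval contains the median $m_\star$. ∎

### 3.2 Lifetime of frozen literals (Proof of Lemma 3.4)

Let $q_j(R)$ be the probability that $j$ independent random $(k-1)$-clauses kill a set $R$. The following is the clause comparison of [Car26, Ope26a]. It holds over any set of variables.

**Lemma 3.5.** *Let $j\ge1$, $0<x\le1$ and $r=\lceil2(2j/x)^{1/(k-1)}\rceil$. If $q_j(R)\ge x$, then $jr$ independent random $k$-clauses kill $R$ with probability at least $x/2$.*

*Proof.* Replace the short clauses one at a time by blocks of $r$ long clauses. In each step, condition on all other clauses, and let $R'$ be the part of $R$ that satisfies them. If $R'$ is empty, the replacement changes nothing.

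Otherwise put $\beta=\beta(R')$. The short clause kills $R'$ with probability $\beta^{k-1}\le1/2$, and the block kills it with probability at least $1-e^{-r\beta^k}$. If $\beta\ge2/r$, the latter is at least $1-e^{-2\beta^{k-1}}\ge\beta^{k-1}$. So each step loses at most $(2/r)^{k-1}\le x/(2j)$. ∎

The next proof follows the root tests of [Ope26a, Ope26b]. We need two additional features: the estimate must hold for marked clusters, and its dependence on $k$ must be explicit.

*Proof of Lemma 3.4.* Call a triple of literals *simple* if its variables are distinct and none of $c_1,\dots,c_{m_1}$ has two positions on these variables. Define $\Delta_3$ like $\Delta$, with the triple in place of the six literals. We will show that every fixed triple satisfies
$$\mathbb E\big[\Delta_3^2\,\mathbf 1_{\rm simple}\big]=O(k^24^k).\tag{2}$$

To see that (2) suffices, let $J$ count the clauses among the first $m_1$ that repeat a variable. This is a binomial variable with mean $O_k(1)$. The fraction of triples that are not simple is $O_k((1+J)/n)$. Split the six random literals into two triples. Neither is simple with probability $O_k(n^{-2})$, and in that case we use $\Delta\le m_1$. Otherwise $\Delta$ is at most the value of $\Delta_3$ for a simple triple. The second moment bound follows from (2), and the first from (2) and Cauchy–Schwarz.

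**Moving the marks.** Fix literals $\ell_1,\ell_2,\ell_3$ on a set $W$ of three distinct variables. Mark the clusters of $S^W$ independently with probability $p$, and let $\Omega^W$ be the union of the marked ones. Membership in $\Omega^W$ does not depend on the coordinates in $W$, because $3\le n/20$.

Given the clauses, if $S^W$ is rigid, then $(S_m\cap\Omega^W)_{m\ge m_0}$ has the same law as $(\Omega_m)_{m\ge m_0}$. By Lemma 3.1, we may therefore take $\Omega_m=S_m\cap\Omega^W$, at an additive cost of $m_1^2e^{-\Omega(n)}=o(1)$ in (2).

**Three independent tests.** Condition on the positions and values of all literals on $W$ in $c_1,\dots,c_{m_1}$, and suppose that the triple is simple. Let $j$ be the number of these clauses that meet $W$. Each consists of one literal on $W$ and a *remainder*, which is a random $(k-1)$-clause on $V\setminus W$. The other clauses are random $k$-clauses on $V\setminus W$. All of these are independent.

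Let $R_m$ be the set of assignments to $V\setminus W$ that lie in $\Omega_m$ when $\ell_1,\ell_2,\ell_3$ are set to false. Let $G_i$ be the family of remainders of the clauses containing $\neg\ell_i$. The families $G_1,G_2,G_3$ and the process $(R_m)$ are independent.

If $\Delta_3$ counts $m$, then $R_m\ne\emptyset$ and each $G_i$ kills $R_m$. Indeed, a point of $R_m$ satisfying $G_i$ would extend to a point of $\Omega_m$ with $\ell_i$ true and the other two literals false. In particular, $\Delta_3=0$ if $j=0$, so assume $j\ge1$.

Let $D_x$ count the indices $m\in[m_0,m_1]$ with $R_m\ne\emptyset$ and $q_j(R_m)\ge x$. Each $G_i$ has at most $j$ members, and $q_j(R_m)$ is nondecreasing in $m$. Hence, under our conditioning,
$$\mathbb E\Delta_3^2\le\mathbb E\sum_{m,m'\in[m_0,m_1]}q_j(R_{\min(m,m')})^3\,\mathbf 1[R_{\max(m,m')}\ne\emptyset]=\int_0^13x^2\,\mathbb ED_x^2\,dx.\tag{3}$$

**Bounding the duration.** Stop at the first $m\ge m_0$ with $q_j(R_m)\ge x$. Group the later clauses that avoid $W$ into blocks of size $jr$, with $r$ as in Lemma 3.5. Each block independently kills the stopped set with probability at least $x/2$. At most $j$ other clauses intervene.

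So $D_x$ is stochastically dominated by $j+jr\Gamma$, where $\Gamma$ is geometric with success probability $x/2$. Using $\mathbb E\Gamma^2\le8/x^2$ and $r\le3(2j/x)^{1/(k-1)}$, we get
$$\mathbb ED_x^2\le288\,j^2(2j/x)^{2/(k-1)}x^{-2}.$$
The integral in (3) is therefore $O(j^{2+2/(k-1)})$.

Finally, $j$ is binomial with mean at most $3k2^k$, so $\mathbb Ej^3\le(3k2^k+1)^3$. Jensen's inequality gives
$$\mathbb Ej^{2+2/(k-1)}\le(3k2^k+1)^{2+2/(k-1)}=O(k^24^k).$$
This proves (2). ∎

### 3.3 Rigidity (Proof of Lemma 3.1)

A random clause meets $W$ with probability at most $3k/n$. So if a family of clauses has probability at least $y2^{-k}$, no retained clause belongs to it with probability at most $O_k(1)e^{-2yn/3}$. We apply this twice. Let $H$ denote binary entropy in nats.

First take $\sigma,\sigma'$ at distance $un$, where $1/(2k)\le u\le1/20$. A random clause is violated by at least one of them with probability
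$$2^{-k}\big(2-(1-u)^k\big)\ge1.39\cdot2^{-k}.$$
There are at most $2^ne^{H(1/20)n}\le e^{0.9n}$ such pairs, and $\frac23\cdot1.39>0.92$. So with probability $1-e^{-\Omega(n)}$, no such pair lies in $S^W$. Being within distance $n/20$ is then a transitive relation on $S^W$, and every cluster has diameter less than $n/(2k)$.

Next take an assignment $\sigma$ and a set $U$ of $un$ variables, where $1/(2k)\le u\le1/k$. Call a clause *critical* for $(\sigma,U)$ if one literal lies on $U$ and is true under $\sigma$, while the other $k-1$ lie outside $U$ and are false. A random clause is critical, or violated by $\sigma$, with probability
$$2^{-k}\big(1+ku(1-u)^{k-1}\big)\ge1.18\cdot2^{-k}.$$
For large $k$ there are at most $2^ne^{H(1/k)n}\le e^{0.75n}$ such pairs, and $\frac23\cdot1.18>0.78$. So with probability $1-e^{-\Omega(n)}$, every such pair with $\sigma\in S^W$ has a retained critical clause.

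Assume both events, and suppose that a cluster $A$ has more than $n/(2k)$ unfrozen variables. Fix $\sigma\in A$. The unfrozen variables are the union of the sets on which $\sigma$ differs from other points of $A$, and each of these sets has size less than $n/(2k)$. Hence some of them have a union $U$ with $n/(2k)\le|U|\le n/k$.

Take a critical clause for $(\sigma,U)$. Some $\sigma'\in A$ flips its true literal and agrees with $\sigma$ outside $U$. Then $\sigma'$ violates the clause, a contradiction. ∎

## 4 Condensation onto a single cluster

We first prove a general lemma about randomly reweighting separated sets. We then find such a reweighting inside the random formula.

### 4.1 A general approach to establish condensation

Let $X$ be a set of at most $n$ variables. Let $\bar S\subseteq\{0,1\}^X$ carry positive weights $\nu$, and let it be partitioned into $N\ge1$ nonempty parts. For a part $A$, let $B_A$ be the set of literals that are true throughout $A$.

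**Condition 4.1.** For every part $A$, we have $|B_A|\ge|X|/2$, and every $\sigma\in\bar S\setminus A$ falsifies at least $n/50$ literals of $B_A$.

Let $h=(h_1,\dots,h_M)$ be independent random $(k-1)$-clauses on $X$. For $A\subseteq\bar S$, define
$$Z_h(A)=\sum_{\sigma\in A}\nu(\sigma)\,2^{-\#\{i:\ \sigma\text{ violates }h_i\}},\qquad\mu_h(A)=\frac{Z_h(A)}{Z_h(\bar S)}.$$

**Lemma 4.2.** *Assume Condition 4.1, and put $a=2^{-k}/100$. For every integer $1\le r\le M$ and every $\lambda>0$,*
$$\Pr\Big[\max_{A}\mu_h(A)<1-e^{-ar}\Big]\le Ne^{-2\lambda^2/M}+2e^{-ar}+\frac{4r(r+\lambda)}M,$$
*where the maximum is over the parts.*

The resulting scale $\sqrt{M/\log N}$ is familiar from anti-concentration of Gaussian maxima [CCK15]. Here the largest part must outweigh all the others combined, even when $\log N$ is much larger than $r$.

*Proof.* Let $\mathcal B$ be the event in the lemma. Put $h'=(h_{r+1},\dots,h_M)$, and define $Z_{h'}$ and $\mu_{h'}$ using only these clauses. A clause *favours* $A$ if its first literal lies in $B_A$. This has probability $p_A=|B_A|/(2|X|)\ge1/4$. Let $M_A$ count the clauses of $h$ that favour $A$.

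Define a planted law $\mathbb Q$ in three steps. Draw $h'$ as before. Choose a part $A$ with probability $\mu_{h'}(A)$. Then draw $h_1,\dots,h_r$ independently, each conditioned to favour $A$. Consider the events
$$E_A:\ M_A\le p_AM+\lambda+r,\qquad F_A:\ Z_h(\bar S\setminus A)\le e^{-2ar}Z_{h'}(\bar S\setminus A).$$

Apply Hoeffding's inequality to $h'$ and take a union bound over the parts. This shows that $E_A$ fails with $\mathbb Q$-probability at most $Ne^{-2\lambda^2/M}$.

A fixed $\sigma\in\bar S\setminus A$ violates each planted clause with probability at least $\frac1{50}2^{-(k-2)}=8a$. Its expected weight is therefore multiplied by at most $(1-4a)^r$. By Markov's inequality, $F_A$ fails with $\mathbb Q$-probability at most $e^{-2ar}$.

Put $w_A=p_A^{-r}\,\mathbf 1[h_1,\dots,h_r\text{ favour }A]$. Writing $\mathbb Q$ in terms of the original law gives
$$1-Ne^{-2\lambda^2/M}-e^{-2ar}\le\mathbb E\sum_A\mu_{h'}(A)\,w_A\mathbf 1_{E_A}\mathbf 1_{F_A}.\tag{4}$$

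If $w_A>0$, then $Z_h(A)=Z_{h'}(A)$, so $\mu_{h'}(A)\le\mu_h(A)$. If $F_A$ and $\mathcal B$ also hold, then
$$\mu_{h'}(A)\le\frac{Z_{h'}(A)}{Z_{h'}(\bar S\setminus A)}\le e^{-2ar}\frac{\mu_h(A)}{1-\mu_h(A)}\le e^{-ar}\mu_h(A).$$
So the right side of (4) is at most
$$\mathbb E\Big[(\mathbf 1_{\mathcal B^c}+e^{-ar})\sum_A\mu_h(A)\,\mathbf 1_{E_A}\,w_A\Big].$$

Every factor here except $w_A$ is symmetric in $h_1,\dots,h_M$. We may thus replace $w_A$ by its average over all permutations of the clauses. On $E_A$, this average is
$$p_A^{-r}\binom{M_A}r\Big/\binom Mr\le\Big(\frac{M_A}{p_AM}\Big)^r\le e^{y},\qquad\text{where } y=\frac{4r(r+\lambda)}M.$$
Since $\sum_A\mu_h(A)=1$, we conclude that
$$1-Ne^{-2\lambda^2/M}-e^{-2ar}\le e^y\big(1-\Pr[\mathcal B]+e^{-ar}\big).$$
The lemma follows from $1-y\le e^{-y}\le1$. ∎

### 4.2 Pendant clauses

Fix a set $Y$ of $\lfloor n/100\rfloor$ variables, and put $X=V\setminus Y$. For $i\le m_1$, call $c_i$ *pendant* if

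- its first $k-1$ literals lie on $X$;
- its last variable lies in $Y$ and occurs in no other clause among $c_1,\dots,c_{m_1}$.

The first $k-1$ literals form the *head* of the clause. A pendant clause can always be satisfied by its last variable, so it does not affect satisfiability.

Each clause is pendant with probability $b+o(1)$, where $b=0.01\cdot0.99^{k-1}e^{-k2^k}$. Changing one clause changes the status of at most $2k+1$ clauses. By McDiarmid's inequality, with probability $1-o(1)$,
$$\Phi_{m_0}\text{ and }\Phi_{m_1}\text{ contain }(b+o(1))m_0\text{ and }(b+o(1))m_1\text{ pendant clauses, respectively.}\tag{5}$$

For use in Section 5, we record a version of Wilson's argument [Wil02].

**Lemma 4.3.** $\max_m\Pr[\tau=m]=o(1)$.

*Proof.* By (1), we may assume $m_0\le m<0.7m_1$. Condition on the ordered list of pendant clauses and on the ordered list of the other clauses of $\Phi_{m_1}$. All interleavings of the two lists are equally likely.

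The event $\tau=m$ prescribes the number of non-pendant clauses in $\Phi_{m+1}$: it must be the length of the shortest unsatisfiable prefix of their list. When $\Phi_{m_1}$ has $(b+o(1))m_1$ pendant clauses, this number is hypergeometric with variance $\Omega_k(n)$. It therefore takes any given value with probability $o(1)$. ∎

### 4.3 Putting everything together (Proof of Theorem 1.6)

We may assume $\eta<1$ and $t\le n$. By (1) and Lemmas 3.1 and 3.2, the set $S_{\tau-t}$ is rigid with fewer than $2^{2t+1}$ clusters, except with probability $O(k\,0.95^k)+o(1)$. This is at most $\eta/5$ when $k$ and then $n$ are large. Both properties pass to subsets, which gives item 1.

**Conditioning.** Let $\mathcal F$ record the positions of the pendant clauses, their last literals, and all other clauses of $\Phi_{m_1}$. Changing the heads within $X$ does not change which clauses are pendant. So, given $\mathcal F$, the heads are independent random $(k-1)$-clauses on $X$.

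For $m\le m_1$ and $\sigma\in\{0,1\}^X$, let $\nu_m(\sigma)$ count the extensions of $\sigma$ that satisfy the non-pendant clauses of $\Phi_m$. Each violated head forces one otherwise free variable. Hence the number of extensions of $\sigma$ in $S_m$ is
$$\nu_m(\sigma)\,2^{-\#\{\text{heads in }\Phi_m\text{ violated by }\sigma\}}.\tag{6}$$
Thus $\mathcal F$ determines the projection $\bar S_m=\{\sigma:\nu_m(\sigma)>0\}$ of $S_m$ to $X$. It also determines $\min(\tau,m_1)$, and hence the index $m$ of the theorem whenever $\tau<m_1$.

Let $\mathcal G$ be the $\mathcal F$-measurable event that

- $m_0\le m\le\tau<m_1$, and $\Phi_m$ contains $M\ge bn$ pendant clauses;
- $\bar S_m$ has a partition into fewer than $2^{2t+1}$ parts, at mutual distance more than $n/25$, each with at most $n/(2k)$ unfrozen variables.

Such a partition is unique, since two points share a part exactly when their distance is at most $n/25$. It satisfies Condition 4.1, because $n/25-n/(2k)\ge n/50$. When item 1 holds, the projections of the clusters of $S_m$ form such a partition, because $n/20-|Y|\ge n/25$. By (6), $\mu_h$ then gives the relative sizes of these clusters.

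By (1) and (5), it remains to apply Lemma 4.2 conditionally on $\mathcal F$, on the event $\mathcal G$.

**Parameters.** Put $L=\ln(20/\eta)$, and take
$$\lambda=\sqrt{M(t+1)L},\qquad r=\Big\lceil\delta\sqrt{n/(t+1)}\Big\rceil.$$
The first term in Lemma 4.2 is at most $4^{t+1}e^{-2(t+1)L}\le\eta/5$.

If $t+1\le\delta^2n$, then $r\le2\delta\sqrt{n/(t+1)}\le M$ for large $n$. The third term is then at most $16\delta^2/b+8\delta\sqrt{L/b}$. Choose $\delta=\delta(k,\eta)$ so that this is at most $\eta/5$.

Finally, choose $\gamma\le a\delta$ so small that, for large $n$, the bound $t\le\gamma n$ implies both $t+1\le\delta^2n$ and $2e^{-ar}\le\eta/5$. Since $ar\ge\gamma\sqrt{n/(t+1)}$, item 2 follows. The total failure probability is at most $4\eta/5+o(1)$. ∎

## 5 Information-theoretic lower bounds of sample complexity

For a set $S$ of assignments and independent random $k$-clauses $c,c'$, define the collision probability
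$$\operatorname{col}(S)=\Pr[S\cap c=S\cap c'].$$
It can only increase when $S$ shrinks. We show that a hidden clause cannot be learned if one cluster dominates and $\operatorname{col}(S)$ is small. We then show that $\operatorname{col}(S_m)$ stays small until the last few steps.

### 5.1 Hiding one clause

**Lemma 5.1.** *Let $A\subseteq S$ be nonempty, with at most $n/(2k)$ unfrozen variables and $|A|\ge(1-\theta)|S|$. Let $c$ be a random $k$-clause. A learner that knows $S$ and receives $T$ uniform samples from $S\cap c$ outputs $S\cap c$ with probability at most*
$$2^{1-k}+T\theta+\sqrt{\operatorname{col}(S)}.$$

*Proof.* The clause $c$ contains a literal that is true throughout $A$, except with probability at most $(\frac12+\frac1{4k})^k\le2^{1-k}$. When it does, we have $A\subseteq S\cap c\subseteq S$. Replacing the samples by uniform samples from $S$ then changes their joint law by at most $T\theta$ in total variation.

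After this replacement, the output is independent of $c$. It is correct with probability at most $\max_{S'}\Pr[S\cap c=S']\le\sqrt{\operatorname{col}(S)}$. ∎

**Lemma 5.2.** *For $\varepsilon\in(0,1)$ and $t\ge1$, we have $\Pr[\tau\ge t\text{ and }\operatorname{col}(S_{\tau-t})\ge\varepsilon]=O_{k,\varepsilon}(1/t)$.*

*Proof.* Suppose that $\operatorname{col}(S)\ge\varepsilon$. Call a tuple of $k+1$ literals *infeasible* if no point of $S$ makes them all true. If $S\cap c=S\cap c'$, then the first literal of $c'$ and the negations of the literals of $c$ form an infeasible tuple. So a uniform tuple is infeasible with probability at least $\varepsilon$.

Replace the coordinates of a uniform tuple, one at a time, by lists of $k$ independent literals. Consider the probability that every choice of one literal per coordinate is infeasible. Each replacement raises the conditional probability, given the other coordinates, to the power $k$. By Jensen's inequality, the final probability is at least $\varepsilon'=\varepsilon^{k^{k+1}}$. The lists are $k+1$ independent random clauses, and on this event they kill $S$.

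Apply this at the first $m$ with $\operatorname{col}(S_m)\ge\varepsilon$, using successive blocks of $k+1$ clauses. The expected number of indices with $S_m\ne\emptyset$ and $\operatorname{col}(S_m)\ge\varepsilon$ is at most $(k+1)/\varepsilon'$. On the event in the lemma there are more than $t$ such indices, so Markov's inequality applies. ∎

### 5.2 Sample complexity at the threshold (Proof of Theorems 1.3 and 1.4)

Assume $\eta<1$ and put $\varepsilon=\eta/10$. Take $k$ so large that $2^{1-k}\le\varepsilon$ and Theorem 1.6 holds with failure probability $\varepsilon$. Call its constant $\gamma_0$. By Lemma 5.2 and (1), there is a constant $t_0\ge1$ with
$$\Pr[\operatorname{col}(S_{\tau-t_0})\ge\varepsilon^2]\le\varepsilon+o(1).\tag{7}$$

Define $\widetilde\Phi_m$, $\widetilde S_m$ and $\widetilde\tau$ from the sequence $c_2,c_3,\dots$. This process has the same law as the original one and is independent of $c_1$. Put $s=\widetilde\tau-t$ for Theorem 1.3, and $s=m-1$ for Theorem 1.4. Consider the experiment in which the learner is given $\widetilde\Phi_s$ and must learn $\widetilde S_s\cap c_1$ from samples.

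For Theorem 1.4 this is exactly Problem 1.2. For Theorem 1.3, some point of $\widetilde S_{\widetilde\tau}$ satisfies $c_1$ with probability at least $1-2^{-k}$. In that case $\tau=\widetilde\tau+1$, and $\Phi_{\tau-t}=c_1\wedge\widetilde\Phi_s$ provided $s\ge0$. So the two experiments differ with probability at most $\varepsilon+o(1)$.

We claim that, except with probability $3\varepsilon+o(1)$, the set $\widetilde S_s$ is empty or satisfies the hypotheses of Lemma 5.1 with
$$\theta=\exp\Big(-\gamma_0\sqrt{n/(2t+1)}\Big)\quad\text{and}\quad\operatorname{col}(\widetilde S_s)<\varepsilon^2.$$

- For Theorem 1.3, take $C\ge t_0$. The claim follows from Theorem 1.6, (7) and the monotonicity of $\operatorname{col}$.
- For Theorem 1.4, use Lemma 3.3 to choose $C$ so that $\widetilde\tau\le m_\star+t-1$ except with probability $\varepsilon$. Then $s\ge\widetilde\tau-2t$, and Theorem 1.6 applies with $2t$ in place of $t$. By Lemma 4.3, the event $\widetilde\tau-t_0<s\le\widetilde\tau$ has probability $o(1)$. So (7) and monotonicity again bound $\operatorname{col}(\widetilde S_s)$.

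Choose $\gamma\le\gamma_0/4$. Since $2t+1\le4t$, the bounds $T\le\exp(\gamma\sqrt{n/t})$ and $t\le\gamma n$ give
$$T\theta\le\exp\Big(-\frac{\gamma_0}4\sqrt{n/t}\Big)\le\exp\Big(-\frac{\gamma_0}{4\sqrt\gamma}\Big).$$
This is at most $\varepsilon$ when $\gamma$ is small enough. Apply Lemma 5.1 conditionally on $c_2,c_3,\dots$. The learner succeeds with probability at most $7\varepsilon+o(1)$, which is less than $\eta$ for large $n$. ∎
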